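# A Short Proof of the Almost-Sure Bounds for the LMS Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short, self-contained proof is given of Kouritzin's almost-sure (a.s.) bounds on the distance between the constant-gain algorithm $h_{k+1}^\epsilon=h_k^\epsilon+\epsilon(b_k-A_kh_k^\epsilon)$ and its averaged recursion over $0\le k\le\gamma\epsilon^{-\zeta}$, $0<\zeta\le1$. The rates are the original ones, and so are the hypotheses: symmetric positive semi-definite $A_k$, moment bounds on centered block sums, and expected coefficients that are bounded on average. One deterministic induction bounds the distance, for all gains at once, in terms of the unweighted partial sums of the centered data. Binary expansion of the time index then controls these sums. No maximal inequality or strong law is assumed. The same argument gives the a.s. convergence theorem under a slightly weaker dependence condition than the original.**

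***Index Terms*—Adaptive filtering, almost-sure bounds, method of averaging, pathwise estimates.**

## I. Introduction

A standard task in adaptive filtering is to approximate a scalar signal $\eta_{k+1}$ by a linear function of a regressor $Y_k\in\Re^d$ when their joint moments are unknown. The LMS algorithm with gain $\epsilon>0$ updates its weights by

$$h_{k+1}^\epsilon=h_k^\epsilon+\epsilon Y_k(\eta_{k+1}-Y_k^Th_k^\epsilon).\tag{1.1}$$

This is the case $A_k=Y_kY_k^T$, $b_k=\eta_{k+1}Y_k$ of

$$h_{k+1}^\epsilon=h_k^\epsilon+\epsilon(b_k-A_kh_k^\epsilon),\tag{1.2}$$

which for small $\epsilon$ should stay near the averaged recursion

$$g_{k+1}^\epsilon=g_k^\epsilon+\epsilon(Eb_k-E[A_k]g_k^\epsilon).\tag{1.3}$$

Kushner and Shwartz [7] studied (1.1) by weak convergence methods. Kouritzin [5] proved a.s. convergence of $h^\epsilon-g^\epsilon$ to zero, with rates, under the conditions recalled in Section II. His proof is built on the weighted sums $\sum_l(A_l-EA_l)g_l^\epsilon$. Since the weights depend on $\epsilon$, it needs moment bounds for a supremum over both time and a continuum of gains. It also draws on two maximal inequalities and a strong law from the literature.

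The proof below never estimates these weighted sums. We subtract a first-order correction from $h_k^\epsilon-g_k^\epsilon$ and add a bound on that correction to the norm of the remainder. The resulting scalar dominates the error and satisfies a homogeneous one-step inequality. This reduces the problem to the growth of one sequence of partial sums, which involves neither the gain nor the iterates.

Several ingredients have precedents. The correction is the classical near-identity change of variable of averaging theory [1], used for adaptive algorithms in [8] and [9]. Transferring rates pathwise from the coefficients to the algorithm is the approach taken for decreasing gains by Kouritzin and Sadeghi [6] and the earlier works cited there. Related deterministic results are the limit theorem, without rates, of Emme and Hubert [2] for matrix products, and the averaging estimate of Korepanov, Kosloff and Melbourne [4, Theorem A.1] for uniformly Lipschitz systems. The dyadic argument for partial sums goes back to Rademacher and Menshov, and we reprove it in essentially the form given by Wu [10, Proposition 1]. From [5] we keep the use of positivity to bound $\sum|A_l|$ and the summation of moments over dyadic horizons. Our contribution is the one-step estimate of Lemma A.1 and the short proof that it permits.

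Section II states the results and Section III proves them. Section IV compares the two proofs and treats the limiting differential equation. The Appendix proves the only two lemmas needed.

## II. Main Result

Let $\{A_l,\ l\ge0\}$ and $\{b_l,\ l\ge0\}$ be integrable $\Re^{d\times d}$- and $\Re^d$-valued processes on one probability space. Both (1.2) and (1.3) start from a fixed nonrandom vector $h_0$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and put $\|Z\|_p\triangleq(E|Z|^p)^{1/p}$. Logarithms are to base 2.

Collect the data in $d$ by $d+1$ matrices and define

$$X_l\triangleq[\,-A_l\ \ \ b_l\,],\qquad S_k\triangleq\sum_{l=0}^{k-1}(X_l-EX_l),\qquad M_n\triangleq\max_{0\le k\le n}|S_k|.\tag{2.1}$$

In this notation the conditions of [5] are as follows.

**(C0)** Every $A_l(\omega)$ is symmetric and positive semi-definite.

**(C1)** There are real numbers $m\ge1$ and $c_m>0$ such that, for all $a\ge0$ and $n\ge1$, each entry $\xi$ of $S_{a+n}-S_a$ satisfies $E|\xi|^{2m}\le c_mn^m$.

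**(C2)** $\displaystyle c\triangleq\sup_{n\ge1}\frac1n\sum_{l=0}^{n-1}|EX_l|<\infty$.

*Proposition 2.1:* Assume (C0), (C1) and (C2). Let $\psi$ be positive and nondecreasing on $[1,\infty)$ with $\sum_{i\ge1}1/\psi(2^i)<\infty$. For each $\gamma>0$ and $0<\zeta\le1$ there is an a.s. finite random variable $L$ such that, simultaneously for all $0<\epsilon\le\frac12$,

(i) $\displaystyle\max_{0\le k\le\lfloor\gamma\epsilon^{-\zeta}\rfloor}|h_k^\epsilon-g_k^\epsilon|\le L\,\epsilon^{1-\zeta/2}\log(\epsilon^{-\zeta})\,\psi(\epsilon^{-\zeta})^{1/2}$ if $m=1$;

(ii) $\displaystyle\max_{0\le k\le\lfloor\gamma\epsilon^{-\zeta}\rfloor}|h_k^\epsilon-g_k^\epsilon|\le L\,\epsilon^{1-\zeta/2}\,\psi(\epsilon^{-\zeta})^{1/(2m)}$ if $m>1$.

Convergence without a rate needs less than (C1).

**(C1′)** There is a positive sequence $f$ with $\sum_{i\ge0}f(2^i)/2^i<\infty$ such that, for all $a\ge0$ and $n\ge2$, each entry $\xi$ of $S_{a+n}-S_a$ satisfies $E\xi^2\le nf(n)$.

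*Proposition 2.2:* Assume (C0), (C1′) and (C2). For each $\gamma>0$,

$$\max_{0\le k\le\lfloor\gamma\epsilon^{-1}\rfloor}|h_k^\epsilon-g_k^\epsilon|\to0\quad\text{a.s. as }\epsilon\to0.$$

*Remark 2.1:* These are Propositions 2.1 and 2.2 of [5]. There, (C2) is stated equivalently with upper limits, and $\psi$ is a sequence indexed by $l\ge2$. Any positive nondecreasing extension of that sequence, such as $\psi(\max\{2,\lfloor x\rfloor\})$, may be used above. In [5], (C1′) also requires that $f$ be nondecreasing and that $\liminf_lf(Kl)/f(l)>1$ for some integer $K\ge2$. We need neither requirement.

## III. Proofs of Propositions 2.1 and 2.2

All three assertions come from one pathwise bound. For $0<\epsilon\le1$ put $T\triangleq\epsilon^{-\zeta}$ and $n\triangleq\lfloor\gamma T\rfloor$, so that $\epsilon\le1/T$ and $\epsilon n\le\gamma$. By (C0) and (C2),

$$\sum_{l<n}|A_l|\le\operatorname{tr}\sum_{l<n}A_l\le d\,\Big|\sum_{l<n}X_l\Big|\le d(M_n+cn).\tag{3.1}$$

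Lemma A.1 with $\bar X_l=EX_l$ therefore gives, for every $\omega$ and every such $\epsilon$,

$$\max_{0\le k\le n}|h_k^\epsilon-g_k^\epsilon|\le K\,\epsilon M_n\,e^{dM_n/T},\qquad K\triangleq(1+|h_0|)e^{(d+2)c\gamma}.\tag{3.2}$$

It remains to bound $M_n$, which we do with Lemma A.2. As in that lemma, let $\sigma_j\triangleq\sup_a\|S_{a+2^j}-S_a\|_p$. The letter $C$ denotes a finite nonrandom constant.

*Proof of Proposition 2.1 (ii):* Take $p=2m$. The norm of a matrix is at most the sum of the absolute values of its entries, so (C1) gives $\sigma_j\le C2^{j/2}$. By Lemma A.2 (i),

$$\|M_{2^i}\|_{2m}\le C\,2^{i/2}\sum_{r=0}^{i}2^{-r(m-1)/(2m)}.\tag{3.3}$$

For $m>1$ this is $O(2^{i/2})$. Hence Lemma A.2 (ii) applies both to $\rho(T)=T$ and to $\rho(T)=T^{1/2}\psi(T)^{1/(2m)}$, the terms of (A.4) being $O(2^{-im})$ and $O(1/\psi(2^i))$ respectively. The first choice bounds the exponential in (3.2), a.s. and uniformly in $\epsilon$. The second bounds $\epsilon M_n$ by an a.s. finite multiple of $\epsilon T^{1/2}\psi(T)^{1/(2m)}$, which is the stated rate. □

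*Proof of Proposition 2.1 (i):* For $m=1$ the right side of (3.3) is $C(i+1)2^{i/2}$. Argue in the same way with $\rho(T)=T$ and $\rho(T)=T^{1/2}\log(2T)\psi(T)^{1/2}$, for which the terms of (A.4) are $O((i+1)^22^{-i})$ and $O(1/\psi(2^i))$. Finally, $\epsilon\le\frac12$ gives $\log T\ge\zeta$, so $\log(2T)\le(1+1/\zeta)\log T$. □

*Proof of Proposition 2.2:* Take $p=2$ and $\zeta=1$. Put $u_j\triangleq2^{-j}\sigma_j$ for $j\ge0$ and $u_j\triangleq0$ for $j<0$. By (C1′), $u_j^2\le Cf(2^j)/2^j$ for $j\ge1$. Also $u_0<\infty$, because a single term is a block sum of length three minus one of length two. Thus $u\in\ell^2$. Lemma A.2 (i) gives

$$2^{-i}\|M_{2^i}\|_2\le\sum_{r\ge0}2^{-r/2}u_{i-r}.\tag{3.4}$$

As a sequence in $i$, the right side is a combination of shifts of $u$ with summable coefficients, so it lies in $\ell^2$. Lemma A.2 (ii) with $\rho(T)=T$ now gives $\epsilon M_n=M_n/T\to0$ a.s., and (3.2) finishes the proof. □

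## IV. Discussion

The proof in [5] needs the following steps:

- preliminary bounds on $g^\epsilon$ and its increments [5, (2.3), (2.4)], and the Bellman–Gronwall inequality;
- measurability of a supremum over gains, and moment bounds for that supremum [5, Lemma A.1];
- the maximal inequalities of Serfling and of Lai and Stout [5, Theorems A.3, A.4];
- a separate strong law [5, Theorem A.6].

Here a single induction replaces the first item. The second disappears, because the summation by parts that [5] performs inside a moment estimate is built into the identity (A.2). One binary expansion replaces the last two, which [5] takes from the literature. The probabilistic work that remains cannot be avoided: when $A_l\equiv0$, the left side of (3.2) equals $\epsilon M_n$, and the propositions are exactly growth bounds for partial sums.

Lemma A.1 also handles the limiting differential equation, for which [5] uses three further lemmas. Assume (C2), fix $X=[\,-A\ \ b\,]$, and let $\dot g^0=b-Ag^0$, $g^0(0)=h_0$. Since $\dot g^0(\tau+t)=e^{-tA}\dot g^0(\tau)$,

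$$g^0(\epsilon k+\epsilon)=g^0(\epsilon k)+\epsilon G_\epsilon\big(b-Ag^0(\epsilon k)\big),\qquad G_\epsilon\triangleq\frac1\epsilon\int_0^\epsilon e^{-tA}dt=I+O(\epsilon).$$

Apply the lemma to the coefficient sequences $EX_l$ and $G_\epsilon X$, with $\epsilon\le1$ and $\epsilon n\le\gamma$. The exponent in (A.1) is bounded, and so is $n|(I-G_\epsilon)X|$. Hence

$$\max_{k\le n}|g_k^\epsilon-g^0(\epsilon k)|\le C\epsilon(1+D_n),\qquad D_n\triangleq\max_{k\le n}\Big|\sum_{l<k}(EX_l-X)\Big|.\tag{4.1}$$

If $n^{-1}\sum_{l<n}EX_l\to X$, then $D_n=o(n)$, and Proposition 2.2 holds with $g^0(\epsilon k)$ in place of $g_k^\epsilon$. If this convergence has rate $O(1/n)$, then (4.1) is $O(\epsilon)$, compared with $O(\epsilon^{1-\zeta/2})$ in [5, (4.7)]. The same replacement is then valid in Proposition 2.1.

Finally, (3.2) uses only (C0) and (C2). If these hold and the data satisfy $|S_n|=O((n\log\log n)^{1/2})$ a.s., then (3.2) gives the a.s. upper bound $O((\epsilon^{2-\zeta}\log\log\epsilon^{-\zeta})^{1/2})$ anticipated in [5, Section IV]. For a law of the iterated logarithm for constant-gain algorithms, see Joslin and Heunis [3].

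## Appendix: Technical Results

The first lemma is deterministic and requires no positivity. For $x\in\Re^d$, let $\hat x\in\Re^{d+1}$ be $x$ with a final coordinate 1 appended.

*Lemma A.1:* Let $X_l=[\,-A_l\ \ b_l\,]$ and $\bar X_l$, $l\ge0$, be any $d$ by $d+1$ matrices. Suppose that $\epsilon>0$ and

$$h_{k+1}=h_k+\epsilon X_k\hat h_k,\qquad g_{k+1}=g_k+\epsilon\bar X_k\hat g_k,\qquad g_0=h_0.$$

Put $S_k=\sum_{l<k}(X_l-\bar X_l)$ and $M_n=\max_{k\le n}|S_k|$. Then for every $n\ge0$,

$$\max_{0\le k\le n}|h_k-g_k|\le|\hat h_0|\,\epsilon M_n\exp\Big\{\epsilon\sum_{l<n}\big(|A_l|+2|\bar X_l|\big)\Big\}.\tag{A.1}$$

*Proof:* For $k\le n$ define

$$z_k\triangleq h_k-g_k-\epsilon S_k\hat g_k,\qquad V_k\triangleq|z_k|+\epsilon M_n|\hat g_k|.$$

Then $|h_k-g_k|\le V_k$ and $V_0=\epsilon M_n|\hat h_0|$. For $k<n$, the relation $S_{k+1}-S_k=X_k-\bar X_k$ gives

$$\begin{aligned}z_{k+1}-z_k&=\epsilon X_k\hat h_k-\epsilon\bar X_k\hat g_k-\epsilon(X_k-\bar X_k)\hat g_k-\epsilon S_{k+1}(\hat g_{k+1}-\hat g_k)\\&=-\epsilon A_k(h_k-g_k)-\epsilon S_{k+1}(\hat g_{k+1}-\hat g_k).\end{aligned}\tag{A.2}$$

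Since $|\hat g_{k+1}-\hat g_k|\le\epsilon|\bar X_k||\hat g_k|$ and $\epsilon M_n|\hat g_k|\le V_k$,

$$V_{k+1}\le V_k+\epsilon|A_k|V_k+2\epsilon M_n|\hat g_{k+1}-\hat g_k|\le\big(1+\epsilon|A_k|+2\epsilon|\bar X_k|\big)V_k.$$

Iterate and use $1+x\le e^x$. □

The second lemma turns moment bounds on increments into a.s. growth bounds.

*Lemma A.2:* Let $S_0=0,S_1,S_2,\ldots$ be random matrices and let $p\ge1$. Put $M_n=\max_{k\le n}|S_k|$ and $\sigma_j=\sup_{a\ge0}\|S_{a+2^j}-S_a\|_p$.

(i) For every $i\ge0$,

$$\|M_{2^i}\|_p\le\sum_{r=0}^i2^{r/p}\sigma_{i-r}.\tag{A.3}$$

(ii) Let $\rho$ be positive and nondecreasing on $[1,\infty)$, let $\gamma>0$, and fix an integer $s\ge0$ with $2^s\ge2\gamma$. Suppose that

$$\sum_{i\ge0}\left(\frac{\|M_{2^{i+s}}\|_p}{\rho(2^i)}\right)^p<\infty.\tag{A.4}$$

Then $M_{\lfloor\gamma T\rfloor}/\rho(T)$ is bounded over all real $T\ge1$ by an a.s. finite random variable, and tends to zero a.s. as $T\to\infty$.

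*Proof:* (i) For $0\le r\le i$, cut $[0,2^i)$ into $2^r$ blocks of length $2^{i-r}$, and let $B_r$ be the largest norm of an increment of $S$ over one of them. Bounding a maximum by a sum gives $EB_r^p\le2^r\sigma_{i-r}^p$. By the binary expansion of $k\le2^i$, the interval $[0,k)$ is a disjoint union of such blocks, at most one for each $r$. Thus $M_{2^i}\le\sum_rB_r$, and the triangle inequality in $L^p$ gives (A.3).

(ii) Put $W_i\triangleq M_{2^{i+s}}/\rho(2^i)$. By (A.4), $E\sum_iW_i^p<\infty$, so a.s. $\sup_iW_i<\infty$ and $W_i\to0$. If $2^i\le T<2^{i+1}$, then $\gamma T\le2^{i+s}$, and monotonicity gives $M_{\lfloor\gamma T\rfloor}/\rho(T)\le W_i$. □

## References

[1] N. N. Bogoliubov and Yu. A. Mitropol'skii, *Asymptotic Methods in the Theory of Non-Linear Oscillations.* Delhi, India: Hindustan, 1961.

[2] J. Emme and P. Hubert, "Limit laws for random matrix products," arXiv:1712.03698, 2017.

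[3] J. A. Joslin and A. J. Heunis, "Law of the iterated logarithm for a constant-gain linear stochastic gradient algorithm," *SIAM J. Contr. Optimization*, vol. 39, 2000.

[4] A. Korepanov, Z. Kosloff, and I. Melbourne, "Averaging and rates of averaging for uniform families of deterministic fast-slow skew product systems," arXiv:1509.06772, 2015.

[5] M. A. Kouritzin, "On almost-sure bounds for the LMS algorithm," *IEEE Trans. Inform. Theory*, vol. 40, 1994.

[6] M. A. Kouritzin and S. Sadeghi, "Convergence rates and decoupling in linear stochastic approximation algorithms," arXiv:1501.02414, 2015.

[7] H. J. Kushner and A. Shwartz, "Weak convergence and asymptotic properties of adaptive filters with constant gains," *IEEE Trans. Inform. Theory*, vol. IT-30, pp. 177–182, 1984.

[8] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. New York: Springer-Verlag, 2003.

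[9] V. Solo and X. Kong, *Adaptive Signal Processing Algorithms: Stability and Performance.* Englewood Cliffs, NJ: Prentice-Hall, 1995.

[10] W. B. Wu, "Strong invariance principles for dependent random variables," *Ann. Probab.*, vol. 35, pp. 2294–2320, 2007.
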